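# On the Least Work Needed by Retrospective-Approximation Algorithms for Strongly Monotone Stochastic Root Finding

Claude

*Autonomous unpublished manuscript*

Retrospective approximation (RA) solves a sequence of sample-path problems with sample sizes $m_k$ and error tolerances $\epsilon_k$. Pasupathy (2010) determined which sequences keep the product of work and squared error bounded in probability when every iteration evaluates its whole sample afresh. We determine how far this class can be enlarged when an algorithm may call individual replications and reuse their output. We consider nested i.i.d. samples in fixed dimension, with smooth, strongly monotone sample paths and bounded, nondegenerate noise. For arbitrary increasing sample sizes, and tolerances that fall by at most a constant factor when the sample size doubles, we find the least expected work up to a constant factor. It is a weighted sum of potential-theoretic capacities of the set of sample sizes. When tolerances must be met with probability one, the lower bound holds on every problem in the interior of our class. We deduce a necessary and sufficient condition for the canonical rate, and show that the least work can have different orders in dimensions one, two, and three.

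*Subject classifications:* simulation: efficiency; programming: stochastic; analysis of algorithms.

## 1. Introduction and Motivation

The stochastic root-finding problem asks for a zero $x^*$ of a function that can only be estimated by simulation. During its $k$th iteration, an RA algorithm forms an average of $m_k$ replications and reports a point $X_k$ within $\epsilon_k$ of that average's zero $X_k^*$. With $W_k$ denoting the cumulative work, the algorithm attains the *canonical rate* if $W_k\|X_k-x^*\|^2=O_p(1)$.

Pasupathy (2010) characterized this rate through three conditions.

**C.1.** $1/\epsilon_k=O(\sqrt{m_{k-1}})$ for a linearly convergent solver, and $\log(1/\epsilon_k)=O(\log m_{k-1})$ for a polynomially convergent solver.

**C.2.** $\epsilon_k^2\sum_{j\le k}m_j=O(1)$.

**C.3.** $\sum_{j\le k}m_j=O(m_k)$.

The proof that these conditions are necessary charges at least $m_j$ simulation calls to iteration $j$. When samples are nested, this charge can sometimes be avoided. Calls made near an earlier solution remain useful while the new solution stays nearby. They become useful again whenever the solution returns. This raises two questions.

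—Given $\{m_k\}$ and $\{\epsilon_k\}$, what is the least work with which any implementation can meet the tolerances?

—For which sequences can some implementation attain the canonical rate?

The sample-path solutions move much like a random walk observed at the times $m_k$. We show that the least work is governed by the amount of space this walk visits.

### 1.1. Contributions

Our results hold under Assumptions 1–3 of §2. They cover two guarantees: each tolerance is met with probability one (wp1), or with probability at least $1-m_k^{-2}$. Except where noted, tolerances are *regular*, meaning that they fall by at most a constant factor when the sample size doubles.

1. We define an explicit capacity sum $\Omega_k$ and construct an implementation with $\mathrm E[W_k]\le C\Omega_k$. We prove the matching bound $\mathrm E[W_k]\ge c\Omega_k$ for all adaptive, randomized implementations. Under the wp1 guarantee, which is the one assumed by Pasupathy (2010), the lower bound holds on every interior problem.

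2. We characterize the largest class of sequences for which the canonical rate is attainable. A single covering condition replaces C.1–C.3. For Lipschitz sample paths and the wp1 guarantee, it allows every sample-size sequence when $\epsilon_k=m_k^{-1/2}$, and it reduces to C.3 when $\epsilon_k=1/m_k$. Without assuming regularity, we also show that $\log(1/\epsilon_k)\le C\log m_k$ for large $k$ is necessary.

3. We evaluate $\Omega_k$ for sample sizes $k^p$. For example, take Lipschitz sample paths, the wp1 guarantee, $m_k=k$, and $\epsilon_k=k^{-3/4}$. The least expected work has order $k^{5/4}$ in dimension one, $k^{3/2}/\log k$ in dimension two, and $k^{3/2}$ in higher dimensions. Evaluating each sample afresh costs at least order $k^2$.

### 1.2. Organization

Section 2 states the problem and §3 reviews related work. Section 4 estimates the space visited by the sample-path solutions. The main results appear in §5, their scope is discussed in §6, and §7 works out examples. We conclude in §8. Two lemmas are proved in the appendix.

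## 2. Problem Statement and Notation

Fix integers $q,s\ge1$ and constants $0<\mu<L$, all known to the algorithm. A *problem* is the law of a random function $Y:\mathbb R^q\to\mathbb R^q$, with mean $g(x)=\mathrm E[Y(x)]$. The class $\mathcal P$ consists of the problems satisfying the following assumptions.

**Assumption 1.** Wp1, $\|Y(0)\|\le L$ and $(Y(x)-Y(x'))^T(x-x')\ge\mu\|x-x'\|^2$ for all $x,x'$.

**Assumption 2.** Wp1, $Y$ and its derivatives up to order $s-1$ are $L$-Lipschitz. The mean $g$ has an $L$-Lipschitz derivative of order $s$.

**Assumption 3.** For each $x$, the vector $Y(x)$ has a density bounded by $L$.

Thus $s=1$ allows sample paths with kinks. A problem is *interior* if it satisfies the assumptions with some $\mu'>\mu$ and $L'<L$. We assume that interior problems exist. If $L>\max\{2\mu,\sqrt q\}$, one example is $Y(x)=2\mu x-\xi$ with $\xi$ uniform on $[0,1]^q$.

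Let $Y_1,Y_2,\ldots$ be independent replications of $Y$. Write $\bar y_t=t^{-1}\sum_{i\le t}Y_i$, and let $Z_t$ be its unique zero, so that $X_k^*=Z_{m_k}$. Then

$$\mu\|x-Z_t\|\le\|\bar y_t(x)\|\le L\|x-Z_t\|. \tag{1}$$

The same inequalities hold for $g$ and its zero $x^*$. All these zeros lie in the closed ball $B$ of radius $L/\mu$ about the origin.

*Given:* Integers $1\le m_1<m_2<\cdots$, positive tolerances $\{\epsilon_k\}$, and a simulation that returns $Y_i(x)$ when called with $(i,x)$.

*Find:* Points $X_1,X_2,\ldots$, reported in this order, that satisfy one of the following guarantees for all $k$ and all problems in $\mathcal P$.

**(S)** $\Pr\{\|X_k-X_k^*\|>\epsilon_k\}=0$.

**(H)** $\Pr\{\|X_k-X_k^*\|>\epsilon_k\}\le m_k^{-2}$.

Under (H), wp1 only finitely many tolerances are missed.

An *implementation* chooses calls and reports measurably from previous answers and independent random numbers. Wp1, it makes finitely many calls before each report. The work $W_k$ is $m_k$, for generating the sample, plus the number of calls made before $X_k$ is reported.

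Tolerances are *regular* if $\epsilon_k=\epsilon(m_k)$ for a positive nonincreasing function on $[1,\infty)$ with $\inf_m\epsilon(2m)/\epsilon(m)>0$. All rules $\epsilon(m)=Km^{-\gamma}$ with $K,\gamma>0$ are regular.

We use the following notation.

(i) $M$ ranges over $1,2,4,\ldots$. We call $[M,2M)$ a *block* and put $T_M=\{m_k\}\cap[M,2M)$.

(ii) Put $\lambda_M=1$ under (S) and $\lambda_M=\sqrt{M/\log(2M)}\ge1$ under (H). Define

$$h_M=\min\{(\lambda_M\epsilon(M))^{1/s},M^{-1/2}\},\qquad \ell_M=M^2h_M^2,\qquad \Gamma_M(v)=(1+|v|/\ell_M)^{-q/2}.$$

Informally, $h_M$ is the distance over which a call remains useful, and $\ell_M$ is the number of new replications needed to move the solution that far.

(iii) For a nonempty set $T$ of integers in $[M,2M)$, define its *capacity* by

$$\frac1{\operatorname{Cap}_M(T)}=\min_\nu\sum_{u,t\in T}\nu_u\nu_t\Gamma_M(t-u),$$

where $\nu$ ranges over probability vectors on $T$. Capacity is monotone in $T$ and lies between $1$ and $|T|$. The empty set has capacity zero.

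(iv) The *capacity sum* is

$$\Omega_k=\sum_{M\le m_k}M\operatorname{Cap}_M(T_M\cap[1,m_k]). \tag{2}$$

(v) A *cube of side $r$* is a set $z+[0,r)^q$ with $z\in r\mathbb Z^q$.

(vi) Positive constants $c,C$ may change from line to line. They may depend on $q,s,\mu,L$, on $\epsilon(\cdot)$, and, in lower bounds, on the chosen interior problem. They do not depend on $k$, $M$, or the implementation. We write $f\asymp f'$ for $cf'\le f\le Cf'$, and omit the subscript $M$ when the block is fixed.

## 3. Abbreviated Literature Review

RA was developed by Chen and Schmeiser (2001) and Pasupathy and Schmeiser (2009). Following Pasupathy (2010), the balance between sampling and solving was studied by Royset and Szechtman (2013), Pasupathy et al. (2018), and Newton et al. (2021). These analyses start from a solver or recursion with a specified convergence rate. They do not give the least work over all implementations of a prescribed sequence of sample-path problems.

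The closest work on reusing calls is Mavrothalassitis et al. (2024). They minimize all $n$ prefix averages of an arbitrary sequence of smooth, strongly convex functions to a common objective accuracy $\varepsilon$. Their method uses $\tilde O(n\varepsilon^{-1/3}+\varepsilon^{-1/2})$ gradients, and they exclude $O(n\varepsilon^{-\alpha})$, $\alpha<1/4$, for a class of linear-span methods. Our setting has i.i.d. replications and fixed dimension. Within it, we treat arbitrary sample sizes and obtain matching bounds without a span restriction.

Several of our tools are established. The solver in Lemma 2 uses defect correction (Stetter 1978), with a subsample as the approximate problem, as in Shamir et al. (2014). Dereziński (2022) likewise gains a power of the sample size in accuracy per pass. Lower bounds based on hidden bump functions are standard in numerical integration (Novak 1988).

Theorem 1 adapts the first-entrance argument of Benjamini et al. (1995) and the energy bound for covering numbers in Falconer (2017), who uses kernels equivalent to ours. The three orders in §7 are those of the range of a random walk (Dvoretzky and Erdős 1951). To our knowledge, the identification of RA's least work with (2), and the resulting characterization of the canonical rate, are new.

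## 4. The Space Visited by Sample-Path Solutions

We begin with a uniform form of the classical local limit theorem.

**Lemma 1.** *For any problem in $\mathcal P$ and $x\in B$, the sum of $n$ independent copies of $Y(x)$ has a density $p_n\le Cn^{-q/2}$. There is a constant $n_0$ such that $p_n(y)\ge cn^{-q/2}$ whenever $n\ge n_0$ and $\|y-ng(x)\|\le(L+1)\sqrt n$.*

*Proof.* See the appendix. □

Apply (1) at $x^*$. The vectors $Y_i(x^*)$ are bounded and centered, so their fourth moments and Lemma 1 give

$$\mathrm E\|Z_t-x^*\|^4\le Ct^{-2},\qquad \Pr\{\sqrt t\,\|Z_t-x^*\|\le\eta\}\le C\eta^q. \tag{3}$$

Next let $u<t$ lie in $[M,2M)$. Conditional on $Y_1,\ldots,Y_u$, the vector

$$S=t\bar y_t(Z_u)=\sum_{u<i\le t}Y_i(Z_u)$$

is a sum of the kind in Lemma 1. By (1), $\|Z_t-Z_u\|\le\rho h$ implies $\|S\|\le2L\rho\sqrt\ell$. Hence, for $\rho\ge1$,

$$\Pr\{\|Z_t-Z_u\|\le\rho h\}\le C\rho^q\Gamma(t-u). \tag{4}$$

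Conversely, $\|S\|\le\mu\sqrt\ell$ implies $\|Z_t-Z_u\|\le h$. Suppose that $t-u\ge n_0$ and $\|Z_u-x^*\|\le(t-u)^{-1/2}$. The conditional mean of $S$ then has norm at most $L\sqrt{t-u}$. Integrating its density over the ball of radius $\min\{\mu\sqrt\ell,\sqrt{t-u}\}$ about zero gives

$$\Pr\{\|Z_t-Z_u\|\le h\mid Y_1,\ldots,Y_u\}\ge c\Gamma(t-u). \tag{5}$$

**Theorem 1.** *Consider a problem in $\mathcal P$ and a nonempty set $T$ of integers in $[M,2M)$.*

*(i) For $0<\kappa\le1$, the expected number of cubes of side $\kappa h$ meeting $\{Z_t:t\in T\}$ is at most $C_\kappa\operatorname{Cap}(T)$.*

*(ii) Let $\rho\ge1$, let $\nu$ attain the minimum defining $\operatorname{Cap}(T)$, and put*

$$\mathcal E=\sum_{u,t\in T}\nu_u\nu_t\mathbf 1\{\|Z_u-Z_t\|\le2\rho h\}.$$

*Then $\mathrm E[\mathcal E]\le C\rho^q/\operatorname{Cap}(T)$. For any $n$ balls of radius $\rho h$, the set of $t$ for which $Z_t$ lies in their union has $\nu$-mass at most $\sqrt{n\mathcal E}$.*

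*Proof.* (i) Constants in this part may depend on $\kappa$. Call $u\in T$ *fresh* if the cube containing $Z_u$ contains no $Z_v$ with $v\in T$, $v<u$. We must bound the expected number of fresh indices.

Fix $K\in\{1,2,4,\ldots\}$ and define

$$A_u=\{u\text{ is fresh and }K\le1+\sqrt M\|Z_u-x^*\|<2K\},\qquad w_u=\Pr(A_u).$$

The event $A_u$ is determined by $Y_1,\ldots,Y_u$, and $w_u\le CK^{-4}$ by (3). Divide the block into $4K^2$ equal intervals, and let $J$ be the part of $T$ in one of them. For $u<t$ in $J$, the event $A_u$ implies $\|Z_u-x^*\|\le(t-u)^{-1/2}$. Thus, for each $t\in J$, (5) gives

$$c\sum_{u\in J,\ u\le t-n_0}w_u\Gamma(t-u)\le\mathrm E\bigl[\#\{u\in J:A_u\text{ occurs},\ \|Z_u-Z_t\|\le h\}\bigr].$$

Fresh indices occupy distinct cubes, so the count on the right is at most $(2/\kappa+2)^q$. Because $h\le M^{-1/2}$, the count is zero unless $\sqrt M\|Z_t-x^*\|\ge K-2$. That event has probability at most $CK^{-4}$. Adding the at most $n_0$ omitted terms, we obtain

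$$\sum_{u\in J,\ u\le t}w_u\Gamma(t-u)\le CK^{-4}.$$

Multiply by $w_t$ and sum over $t\in J$. With $w(J)=\sum_{u\in J}w_u$, symmetry and the definition of capacity yield

$$\frac{w(J)^2}{\operatorname{Cap}(T)}\le\sum_{u,t\in J}w_uw_t\Gamma(t-u)\le2CK^{-4}w(J).$$

Therefore $w(J)\le CK^{-4}\operatorname{Cap}(T)$. Summing over the $4K^2$ intervals and then over $K$ proves (i).

(ii) The expectation bound follows from (4). Assign each covered index to one ball containing its solution, producing disjoint sets $J_1,\ldots,J_n$. Then $\sum_j\nu(J_j)^2\le\mathcal E$. The Cauchy–Schwarz inequality gives $\sum_j\nu(J_j)\le\sqrt{n\mathcal E}$. □

## 5. The Least Work for Given Sample-Size and Error-Tolerance Sequences

Replacing capacity by cardinality in (2) gives $\sum_{j\le k}m_j$ within a factor of two. We now show that the smaller quantity $\Omega_k$ is both sufficient and necessary.

### 5.1. An Implementation That Reuses Calls

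We need a procedure that usually solves one sample-path problem with linear work.

**Lemma 2.** *Fix $A>0$. For large $M$ and $M^{-A}\le\tau\le1$, there is a procedure that, given $t\in[M,2M)$, returns $z$ with $\|\bar y_t(z)\|\le\mu\tau$ using at most $C_AM\log M$ calls. Outside an event of probability at most $M^{-3}$, it uses at most $C_AM$ calls for each such $t$. These bounds are uniform over $\mathcal P$.*

*Proof.* See the appendix. □

**Theorem 2.** *Let the tolerances be regular. For each of (S) and (H), some implementation meets the guarantee and satisfies $\mathrm E[W_k]\le C\Omega_k$ for all $k$ and all problems in $\mathcal P$.*

*Proof.* We will choose a small constant $\kappa$ and then a large constant $M_0\ge1/\kappa$. In blocks with $M<M_0$, iterate the contraction $x\mapsto x-\mu L^{-2}\bar y_t(x)$ until (1) certifies the tolerance. The total cost of these blocks is bounded.

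For $M\ge M_0$, put $r=\kappa h$ and $\tau=\min\{r,\epsilon(2M)\}$. Regularity gives $\tau\ge M^{-A}$ for a constant $A$ independent of $\kappa$.

For a cube $Q$ of side $r$, let $I_Q$ denote tensor-product polynomial interpolation at $(s+1)^q$ equally spaced nodes of $\bar Q$. This operator reproduces polynomials of degree $s$, and its norm on continuous functions depends only on $q,s$. Taylor's theorem therefore gives

$$\sup_{\bar Q}\|Y_i-I_QY_i\|\le Cr^s,\qquad \sup_{\bar Q}\|g-I_Qg\|\le Cr^{s+1}. \tag{6}$$

Begin the block with no *active* cubes. For each $t\in T_M$, in increasing order, do the following.

1. At the nodes of every active cube, call those replications $i\le t$ not yet called there.
2. If some active $Q$ and $x\in\bar Q$ satisfy $\|I_Q\bar y_t(x)\|\le\mu\epsilon(2M)/2$, report such an $x$.
3. Otherwise, report the point $z$ from Lemma 2. Activate the at most $3^q$ cubes meeting the closed ball of radius $r$ about $z$.

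All active cubes lie in a fixed bounded set. Consider the event that, for all cubes in this set and all $t\in T_M$,

$$\sup_{\bar Q}\|\bar y_t-I_Q\bar y_t\|\le\mu\epsilon(2M)/2. \tag{7}$$

Under (S), (6) bounds the left side by $C\kappa^s\epsilon(M)$. By regularity, (7) holds wp1 for small $\kappa$.

Under (H), the i.i.d. functions $Y_i-I_QY_i$ are bounded by $Cr^s$ on $\bar Q$ and have Lipschitz constant at most $C/r$. Their mean is bounded by $Cr^{s+1}\le Cr^sM^{-1/2}$. Apply Hoeffding's inequality on a net of mesh $r^{s+1}/M$ in each cube. There are at most $M^C$ combinations of cube, net point, and $t$. With probability at least $1-M^{-3}$, the left side of (7) is thus always at most

$$Cr^s\sqrt{\log(2M)/M}\le C\kappa^s\epsilon(M).$$

Here $C$ is independent of $\kappa$, so a small $\kappa$ again gives (7).

By (1), Step 3 always meets the tolerance, and Step 2 meets it whenever (7) holds. Since $M^{-3}\le(2M)^{-2}$ for $M\ge4$, the required guarantee follows.

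To count work through iteration $k$, let $T=T_M\cap[1,m_k]$ be nonempty. Each activated cube causes at most $2M(s+1)^q$ calls in Step 1 over the whole block.

Suppose that (7) and the favorable event in Lemma 2 both hold. If the cube containing $Z_t$ is active, Step 2 succeeds, because $Z_t$ itself passes the test. Each execution of Step 3 therefore activates a previously inactive cube containing some $Z_t$, $t\in T$. Each execution costs at most $CM$, including the later interpolation calls. By Theorem 1(i), these outcomes contribute at most $CM\operatorname{Cap}(T)$ to the expected work.

The remaining outcomes have probability at most $2M^{-3}$ and cost at most $CM^2\log M$. Sum over blocks and use $m_k\le2\Omega_k$. □

### 5.2. Lower Bounds for All Implementations

Let $e_1$ be the first coordinate vector. Fix a smooth function $\Phi$, compactly supported in $(-1,2)^q$, with $\nabla\Phi=e_1$ on $[0,1]^q$. For $Q=z+[0,r)^q$ with $r\le1$, define

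$$Q^+=z+(-r,2r)^q,\qquad \psi_Q(x)=r^s(\nabla\Phi)((x-z)/r).$$

The bump $\psi_Q$ is supported in $Q^+$ and equals $r^se_1$ on $Q$. Its derivatives of order $j\le s$ are bounded by $Cr^{s-j}$. Adding an independent, centered combination of bumps to a problem preserves both $g$ and Assumption 3.

We use the following observation twice. Suppose replication $i$ contains a multiple of $\zeta_{i,Q}\psi_Q$, where all coefficients $\zeta_{i,Q}$ are independent of one another and of the other inputs. Fix $Q$ and a set $U$ of replications. Consider an event, determined by the history up to a given call or report, on which no $i\in U$ has yet been called in $Q^+$. Changing $(\zeta_{i,Q})_{i\in U}$ changes neither that event nor the history on it. Conditional on the event and all other inputs, these *unseen coefficients* retain their original joint law.

**Theorem 3.** *Let the tolerances be regular and let $Y$ be an interior problem.*

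*(i) Every implementation meeting (S) has $\mathrm E[W_k]\ge c\Omega_k$ on $Y$, for all $k$.*

*(ii) There is a problem $\tilde Y\in\mathcal P$, with the same mean as $Y$, on which every implementation meeting (H) has $\mathrm E[W_k]\ge c\Omega_k$, for all $k$.*

*Proof.* We show that many replications must be called near each solution, and then apply Theorem 1(ii).

*Choice of constants.* By (3), there is $\eta\in(0,1/2]$ such that, for all problems in $\mathcal P$ and $t\in[M,2M)$,

$$\Pr\{2\eta\le\sqrt M\|Z_t-x^*\|\le1/(2\eta)\}\ge7/8. \tag{8}$$

We choose, in order, a small $a>0$, a number $\Lambda\ge1$ with $\theta:=2L/(a\Lambda^s)\le1/16$, and a large $M_1\ge4$. Put $r=\Lambda h_M$. Call a block *fine* if $M\ge M_1$ and $6\sqrt q\,r\le\eta M^{-1/2}$.

In any other block, either $M<M_1$ or $\ell_M\ge cM$, so its capacity is bounded. Together these blocks contribute at most $Cm_k\le CW_k$ to $\Omega_k$. It suffices to treat fine blocks, in which

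$$r^s=\Lambda^s\lambda_M\epsilon(M),\qquad \epsilon(M)\le h_M\le r. \tag{9}$$

Fix $t\in T_M$ in a fine block. Let $X$ be the point reported for sample size $t$, and let $Q$ be its cube of side $r$. Let $U$ consist of the replications in $(M/2,M]$ not called in $Q^+$ before this report. Define

$$F_t=\{\|X-Z_t\|\le\epsilon(M),\ |U|<M/4\}.$$

*Case (i).* We claim that $\Pr(F_t)=1$ on $Y$. Otherwise, there are a fixed cube $Q_0$, a fixed set $U_0$ with $|U_0|\ge M/4$, and an integer $n\ge t$ for which the following event has positive probability: $Q=Q_0$, $U=U_0$, the tolerance is met, and no replication beyond $n$ has been called.

Consider the replications $Y_i+a\beta_i\psi_{Q_0}$, with independent $\beta_i$ uniform on $\{-1,0,1\}$. For small $a$, they define a problem in $\mathcal P$. With positive probability, the event above occurs and $\beta_i=\mathbf 1\{i\in U_0\}$ for all $i\le n$. The two runs then receive identical answers and report the same $X$. By (9), their sample averages at $X$ differ in norm by

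$$ar^s|U_0|/t\ge ar^s/8\ge4L\epsilon(M).$$

By (1), the perturbed run misses its tolerance. This contradicts (S).

*Case (ii).* For each fine block, let $\mathcal Q_M$ be the cubes of side $\Lambda h_M$ that meet the annulus $\{\eta\le\sqrt M\|x-x^*\|\le1/\eta\}$. With independent uniform signs $\zeta_{M,Q}$, set

$$\tilde Y=Y+a\sum_{M\text{ fine}}\ \sum_{Q\in\mathcal Q_M}\zeta_{M,Q}\psi_Q.$$

The supports from block $M$ lie in $\{\eta/2\le\sqrt M\|x-x^*\|\le2/\eta\}$. Hence the number of supports containing any one point is bounded in terms of $q$ and $\eta$ alone. Partial sums of the perturbation have derivatives through order $s$ bounded by $Ca$, independently of $\Lambda$ and $M_1$. The series and its derivatives through order $s-1$ converge uniformly, since block $M$ contributes $O(M^{-1/2})$. Thus $\tilde Y\in\mathcal P$ for small $a$.

Run the implementation on $\tilde Y$. Condition on a value $Q\in\mathcal Q_M$, a value of $U$ with $n=|U|\ge M/4$, and all inputs other than the $n$ unseen signs of this bump. Their sum $\Sigma$ enters $e_1^Tt\bar y_t(X)$ with coefficient $ar^s$. By (1) and (9), meeting the tolerance requires $\Sigma$ to lie in a fixed interval of half-length

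$$d=\frac{2ML\epsilon(M)}{ar^s}=\theta\sqrt{M\log(2M)}.$$

Such an interval misses either $(d,\infty)$ or $(-\infty,-d)$. The conditional failure probability is therefore at least $\Pr\{\Sigma>d\}$.

For every possible value $j$ of $\Sigma$, the standard entropy bound for binomial coefficients gives $\Pr\{\Sigma=j\}\ge(2n)^{-1/2}e^{-j^2/n}$. Take $j\in(d,d+2]$ and use $M/4\le n\le M/2$. For large $M_1$,

$$\Pr\{\Sigma>d\}\ge M^{-1/2}(2M)^{-8\theta^2}e^{-32/M}\ge1/M.$$

Guarantee (H) now implies $\Pr\{Q\in\mathcal Q_M,\ |U|\ge M/4\}\le1/M$. If the tolerance is met and the event in (8) occurs, then $Q\in\mathcal Q_M$. Consequently,

$$\Pr(F_t)\ge7/8-M^{-2}-M^{-1}\ge1/2.$$

*Counting calls.* In either case, let $T=T_M\cap[1,m_k]$ be nonempty. Take $\nu$ and $\mathcal E$ from Theorem 1(ii), with $\rho=(3\sqrt q+1)\Lambda$. Put $V=\sum_{t\in T}\nu_t\mathbf 1(F_t)$. Then $0\le V\le1$ and $\mathrm E[V]\ge1/2$. In case (i), $V=1$ wp1.

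Let $n_i$ count the calls to replication $i$ before $X_k$ is reported. On $F_t$, more than $M/4$ replications in $(M/2,M]$ have been called within $\rho h$ of $Z_t$. Apply Theorem 1(ii) to the call points of each replication:

$$\frac M4V\le\sum_{M/2<i\le M}\sqrt{n_i\mathcal E}\le\Bigl(\frac M2\,\mathcal E\sum_{M/2<i\le M}n_i\Bigr)^{1/2}.$$

Thus

$$\sum_{M/2<i\le M}n_i\ge\frac{MV^2}{8\mathcal E}. \tag{10}$$

By the Cauchy–Schwarz inequality, $\mathrm E[V^2/\mathcal E]\ge(\mathrm EV)^2/\mathrm E[\mathcal E]\ge c\operatorname{Cap}(T)$. The sets $(M/2,M]$ are disjoint, so these bounds add over the fine blocks. □

Regular tolerances are bounded below by a negative power of the sample size. The next result, which does not assume regularity, shows that linear work requires such a bound.

**Theorem 4.** *Suppose that $\log(1/\epsilon_k)/\log m_k\to\infty$ along a subsequence. There is a problem in $\mathcal P$ on which every implementation meeting (H), and hence every one meeting (S), has $W_k/m_k\xrightarrow{p}\infty$ along that subsequence.*

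*Proof.* To an interior problem, add

$$a\sum_{r\in\{1,1/2,1/4,\ldots\}}r\sum_{Q\text{ of side }r}\zeta_Q\psi_Q,$$

with independent $\zeta_Q$ uniform on $[-1,1]$. The series converges uniformly with its derivatives through order $s$. For small $a$, the resulting problem belongs to $\mathcal P$.

Let $t=m_k\ge2$ and $d_j=t^{-(s+3)^j}$ for $j\ge0$. Fix $i\le t$. Let $z_1,z_2,\ldots$ be the points at which replication $i$ is called before the $k$th report, followed by $X_k$. Let $E_j$ be the event that $j$ is the first index with $\|z_j-Z_t\|\le d_j$.

On $E_j$, all earlier $z_l$ are at least $d_{j-1}/2$ from $z_j$. Choose a power of two $r$ with $d_{j-1}/(16\sqrt q)<r\le d_{j-1}/(8\sqrt q)$, and let $Q$ be the cube of side $r$ containing $z_j$. Then $E_j$ implies both that $\zeta_{i,Q}$ is unseen when $z_j$ is chosen and that $\|\bar y_t(z_j)\|\le Ld_j$.

Conditional on being unseen, this coefficient is uniform. It enters $e_1^T\bar y_t(z_j)$ with multiplier $ar^{s+1}/t$. Hence

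$$\Pr(E_j)\le\frac{Ltd_j}{ar^{s+1}}\le Ctd_{j-1}^2\le C/t.$$

Fix $N$. Far enough along the subsequence, $\epsilon_k\le d_N$. If the tolerance is then met with fewer than $N$ calls to replication $i$, one of $E_1,\ldots,E_N$ occurs. So replication $i$ receives fewer than $N$ calls with probability at most $CN/t+t^{-2}$. Markov's inequality gives

$$\Pr\{W_k<Nt/2\}\le2(CN/t+t^{-2})\to0.\qquad\square$$

### 5.3. The Largest Optimal Class

Under a given guarantee, call $(\{m_k\},\{\epsilon_k\})$ *attainable* if some implementation meets the guarantee and has $W_k\|X_k-x^*\|^2=O_p(1)$ on every problem in $\mathcal P$.

Let $N_M$ be the least number of closed intervals of length $\ell_M$ that cover $T_M$. Condition C.3 is equivalent to $\sup_M|T_M|<\infty$. Its replacement counts sample sizes in the same interval only once.

**C.3′.** $\sup_MN_M<\infty$.

**Theorem 5.** *Under either guarantee, the following hold.*

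*(i) Every attainable pair satisfies $\limsup_k\log(1/\epsilon_k)/\log m_k<\infty$.*

*(ii) A pair with regular tolerances is attainable if and only if it satisfies C.3′.*

*Under (S), if the tolerances are regular and C.3′ fails, then $W_k\|X_k-x^*\|^2\xrightarrow{p}\infty$ along a subsequence, for every implementation and every interior problem.*

*Proof.* By (3) and either guarantee, $m_k\|X_k-x^*\|^2$ is bounded away from zero in probability along any subsequence on which $\epsilon_k\sqrt{m_k}\to0$. Part (i) thus follows from Theorem 4.

For (ii), we first show that

$$\sqrt{N_M}/4\le\operatorname{Cap}(T_M)\le2^{q/2}N_M. \tag{11}$$

Assume that $T_M$ is nonempty. Partitioning it into $N_M$ sets of diameter at most $\ell$ shows that the quadratic form defining capacity is at least $2^{-q/2}/N_M$. Conversely, a greedy covering provides $N_M$ points with successive gaps exceeding $\ell$. For the uniform distribution on these points, the form is at most

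$$\frac2{N_M}\sum_{j=1}^{N_M}j^{-1/2}\le\frac4{\sqrt{N_M}}.$$

This proves (11).

Suppose that C.3′ holds. Replace $\epsilon(m)$ by $\min\{\epsilon(m),m^{-1/2}\}$. This preserves regularity and leaves every $h_M$ unchanged. Theorem 2 and (11) give $\mathrm E[W_k]=O(m_k)$, while (3) gives $\|X_k-x^*\|=O_p(m_k^{-1/2})$. The pair is attainable.

Suppose instead that $N_M\to\infty$ along a sequence of blocks. Their capacities diverge, and $Mh_M^2=\ell_M/M\to0$. These blocks are eventually fine. Let $k$ be the last iteration in each, so that $\epsilon_k\sqrt{m_k}\to0$ by (9).

On the problems of Theorem 3, we have $\mathcal E\xrightarrow{p}0$ and $\Pr\{V\ge1/4\}\ge1/4$. By (10) and the first sentence of this proof, $W_k\|X_k-x^*\|^2$ is not $O_p(1)$. Under (S), $V=1$, so the product diverges in probability. □

Table 1 specializes the theorem to power tolerances. In its first row $\ell_M\asymp M$, and in its last row $\ell_M$ is bounded.

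**Table 1.** Attainable sample-size sequences for $\epsilon_k=Km_k^{-\gamma}$.

| Attainable sequences | Under (S) | Under (H) |
|---|---|---|
| All increasing sequences | $\gamma\le s/2$ | $\gamma<(s+1)/2$ |
| Exactly those satisfying C.3′ | $s/2<\gamma<s$ | $(s+1)/2\le\gamma<s+1/2$ |
| Exactly those satisfying C.3 | $\gamma\ge s$ | $\gamma\ge s+1/2$ |

For $s=1$ under (S), the rule $K/\sqrt{m_k}$ recommended by Pasupathy (2010) is thus the fastest-decreasing power rule that leaves the sample sizes unrestricted.

## 6. Postscript

Our results also apply to simulation optimization with gradients. Each bump $\psi_Q$ is the gradient of a function supported in $Q^+$. All theorems therefore hold for the subclass of $\mathcal P$ in which $Y$ is the gradient of a random objective. The lower bounds persist if a call also returns the objective value and all available derivatives, since a call outside $Q^+$ still reveals nothing about that bump.

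As in Pasupathy (2010), we count simulation effort and treat arithmetic as free. Our constants depend on the dimension, and the interpolation grid has $(s+1)^q$ nodes. We make no claim about growing dimension.

## 7. An Example

For $n\ge1$, define

$$R_1(n)=\sqrt n,\qquad R_2(n)=n/\log(1+n),\qquad R_q(n)=n\quad(q\ge3).$$

Suppose that $T$ has $j\ge2$ points with successive gaps of order $D/j$, where $D\ge\ell$. By the Cauchy–Schwarz inequality, every distribution on $T$ gives the pairs at distance less than $v$ a mass of at least $c(1/j+\min\{1,v/D\})$. The uniform distribution attains this order for all $v>0$. Integrating against $-\Gamma'(v)\,dv$ gives

$$\frac1{\operatorname{Cap}(T)}\asymp\frac1j+\frac1D\int_0^D\Gamma(v)\,dv,\qquad\text{so}\qquad \operatorname{Cap}(T)\asymp\min\{j,R_q(D/\ell)\}. \tag{12}$$

Now take $m_k=k^p$ for a fixed positive integer $p$, and $\epsilon_k=m_k^{-\gamma}$. In large blocks, (12) applies with $D=M$ and $j\asymp M^{1/p}$. The last complete block determines the order of (2), and hence

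$$\Omega_k\asymp m_k\min\{k,R_q(n_k)\},$$

where

$$n_k=\begin{cases}\max\{1,\ m_k^{2\gamma/s-1}\}&\text{under (S)},\\[2pt] \max\{1,\ m_k^{(2\gamma-1)/s-1}(\log 2m_k)^{1/s}\}&\text{under (H)}.\end{cases}$$

Taking $p=s=1$ and $\gamma=3/4$ under (S) gives the three orders stated in §1.1.

The arrangement of the sample sizes matters as well as their number. Take $q=s=\gamma=1$ under (S), so that $\ell_M=1$. Place $\lceil\sqrt M\rceil$ sample sizes in each block. If they are consecutive integers, (12) gives least expected work of order $m_k^{5/4}$. If they are evenly spread over the block, the order is $m_k^{3/2}$. In both cases $\sum_{j\le k}m_j\asymp m_k^{3/2}$.

## 8. Summary and Concluding Remarks

For nested samples, problems in $\mathcal P$, and regular tolerances, the least expected work of RA has the order of the capacity sum (2). The canonical rate is attainable exactly under C.3′. Reusing calls removes every restriction on sample sizes at moderate tolerances, while at sufficiently fine tolerances no implementation can relax C.3.

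We leave two questions open.

(i) Theorem 5(i) is only a necessary condition for irregular tolerances. We do not characterize attainability when tolerances fall by unbounded factors within a block but remain bounded below by a negative power of the sample size.

(ii) Our sample sizes and tolerances are fixed in advance. When they depend on simulation output, their choice can be correlated with returns of the solution, and the estimates in §4 no longer apply directly.

## Appendix

**Proof of Lemma 1.** The vector $V=Y(x)-g(x)$ is bounded uniformly over $\mathcal P$ and $x\in B$. Let $\varphi$ be its characteristic function and $V'$ an independent copy. The density of $V-V'$ is at most $L$ and is supported in a fixed ball.

For $\xi\ne0$, put $\omega=\min\{\|\xi\|,1\}$. The points $v$ of that ball with $\operatorname{dist}(\xi^Tv,2\pi\mathbb Z)\le\delta\omega$, where $0<\delta\le1$, lie in at most $1+C\|\xi\|$ slabs of width $2\delta\omega/\|\xi\|$. Their volume is at most $C\delta$. For a small fixed $\delta$, their probability under $V-V'$ is at most $1/2$. Therefore

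$$1-|\varphi(\xi)|^2=\mathrm E[1-\cos(\xi^T(V-V'))]\ge c\omega^2.$$

It follows that $|\varphi(\xi)|\le e^{-c\omega^2}$ and that the covariance $\Sigma$ of $V$ has eigenvalues in $[c,C]$. Plancherel's identity gives $\int|\varphi|^2\le(2\pi)^qL$.

For $n\ge2$, Fourier inversion yields

$$n^{q/2}p_n(ng(x)+\sqrt n\,y)=(2\pi)^{-q}\int e^{-i\xi^Ty}\varphi(\xi/\sqrt n)^n\,d\xi.$$

The region $\|\xi\|>\sqrt n$ contributes at most $Cn^{q/2}e^{-c(n-2)}$. Elsewhere the integrand is bounded by $e^{-c\|\xi\|^2}$. This proves the upper bound, with $n=1$ covered by Assumption 3.

Because third moments are uniformly bounded, $\varphi(\xi/\sqrt n)^n-e^{-\xi^T\Sigma\xi/2}\to0$ uniformly over bounded $\xi$, over $\mathcal P$, and over $x\in B$. The displayed density thus converges uniformly to the $N(0,\Sigma)$ density. The latter is bounded below on $\|y\|\le L+1$. □

**Proof of Lemma 2.** If $f$ is $\mu$-strongly monotone and $L$-Lipschitz, then $x\mapsto x-\mu L^{-2}f(x)$ contracts by the factor $\sqrt{1-\mu^2/L^2}$.

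Put $n=\lceil\sqrt M\rceil$, $\sigma=\mu\tau/(3L)$, $J=\lceil5A\rceil+5$, and $\Delta=\bar y_t-\bar y_n$. Start at $z_0=0$. For $j=0,\ldots,J-1$, evaluate $\Delta(z_j)$ and use the contraction, starting at $z_j$, to approximate within $\sigma$ the zero of

$$f_j(x)=\bar y_n(x)+\Delta(z_j).$$

Let $z_{j+1}$ be the projection of the result onto $B$. Since $\|f_j(z_j)\|=\|\bar y_t(z_j)\|\le C$, each round costs $O(M+n\log M)=O(M)$ calls.

Finally, apply the contraction for $\bar y_t$, starting at $z_J$, until the residual is at most $\mu\tau$. This always takes $O(M\log M)$ calls.

It remains to show that the final stage usually stops at once. Take a net of $B$ with mesh $\sigma/M$, which has polynomially many points. For each pair $x,x'$ in the net, $\|Y_i(x)-Y_i(x')\|\le L\|x-x'\|$. Hoeffding's inequality and a union bound show that, with probability at least $1-M^{-3}$,

$$\|\Delta(x)-\Delta(x')\|\le C\sqrt{(\log M)/n}\,\|x-x'\|$$

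for all these pairs and all $t\in[M,2M)$. Since $\Delta$ is $2L$-Lipschitz, for large $M$ this implies

$$\|\Delta(x)-\Delta(x')\|\le\mu M^{-1/5}(\|x-x'\|+\sigma)\qquad(x,x'\in B).$$

Now $f_j(Z_t)=\Delta(z_j)-\Delta(Z_t)$. Strong monotonicity and $Z_t\in B$ therefore give

$$\|z_{j+1}-Z_t\|\le M^{-1/5}(\|z_j-Z_t\|+\sigma)+\sigma.$$

For large $M$, induction yields $\|z_J-Z_t\|\le M^{-J/5}L/\mu+2\sigma\le3\sigma$. By (1), $\|\bar y_t(z_J)\|\le\mu\tau$. □

## References

Benjamini, I., R. Pemantle, Y. Peres. 1995. Martin capacity for Markov chains. *Ann. Probab.* **23** 1332–1346.

Chen, H., B. W. Schmeiser. 2001. Stochastic root finding via retrospective approximation. *IIE Trans.* **33** 259–275.

Dereziński, M. 2022. Stochastic variance-reduced Newton: Accelerating finite-sum minimization with large batches. arXiv:2206.02702.

Dvoretzky, A., P. Erdős. 1951. Some problems on random walk in space. *Proc. Second Berkeley Sympos. Math. Statist. Probab.* 353–367.

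Falconer, K. J. 2017. A capacity approach to box and packing dimensions of projections and other images. arXiv:1711.05316.

Mavrothalassitis, I., S. Skoulakis, L. T. Dadi, V. Cevher. 2024. Efficient continual finite-sum minimization. *Internat. Conf. Learning Representations.* arXiv:2406.04731.

Newton, D., R. Bollapragada, R. Pasupathy, N. K. Yip. 2021. Retrospective approximation for smooth stochastic optimization. arXiv:2103.04392.

Novak, E. 1988. *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Springer, Berlin.

Pasupathy, R. 2010. On choosing parameters in retrospective-approximation algorithms for stochastic root finding and simulation optimization. *Oper. Res.* **58**(4) 889–901.

Pasupathy, R., P. Glynn, S. Ghosh, F. S. Hashemi. 2018. On sampling rates in simulation-based recursions. *SIAM J. Optim.* **28** 45–73.

Pasupathy, R., B. W. Schmeiser. 2009. Retrospective-approximation algorithms for multidimensional stochastic root-finding problems. *ACM Trans. Modeling Comput. Simulation* **19**(2) 5:1–5:36.

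Royset, J. O., R. Szechtman. 2013. Optimal budget allocation for sample average approximation. *Oper. Res.* **61** 762–776.

Shamir, O., N. Srebro, T. Zhang. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. *Proc. 31st Internat. Conf. Machine Learning* 1000–1008.

Stetter, H. J. 1978. The defect correction principle and discretization methods. *Numer. Math.* **29** 425–443.
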